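\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Federated Stochastic Gradient Descent Admits\\ a Two-Step Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a server that hears from only a few clients per round can substitute old gradients for the missing ones. Yang, Liu, Fu, Quek, and Poor bounded the convergence rate of this form of stochastic gradient descent (SGD) by modeling staleness as a geometric random variable and passing through a momentum identity. We prove their bound, in the same model, from two inequalities and with no auxiliary lemma. The proof also halves the noise term and covers every horizon $T\ge L$, where $L$ is the smoothness constant; this range is optimal up to a constant factor. Separately, we treat a second reading of the variance hypothesis and examine what changes when the staleness model is replaced by the exact dynamics of the server's memory.
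\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain spread over many clients, by alternating local computation with aggregation at a server \cite{McM}. Communication is scarce, so only a small share of the clients can report in any round. A natural response is to keep using the last gradient received from each of the others \cite{LAG,Yan,MIFA}, as the stochastic average gradient (SAG) method does for finite sums \cite{SAG}.

Yang et al.\ \cite{Yang} studied this scheme under the name Federated SGD. They combined the geometric staleness model of \cite{Mit} with the gradient coherence of \cite{Dai}, and obtained a $1/\sqrt{T}$ rate whose constant displays the effect of client participation. Their proof first derives a momentum identity by differencing consecutive updates and resumming geometric series. It then inserts that identity into the descent inequality, converts the momentum back into stale gradients, bounds the second-order term separately, and absorbs the resulting loss by taking $T$ large. We know of no other proof of their bound. General theorems on biased SGD \cite{BCN,Zoo} measure alignment against the norm of the current gradient, whereas the coherence defined in \cite{Yang} uses the norms of past ones. The analyses in \cite{Yan,MIFA,FedSUM,Zhu} do not use coherence and give different bounds.

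In this paper, we show that the momentum identity, the separate second-order bound, and the absorption step can all be dropped. We compare every gradient, old or new, directly with the minimum that is to be bounded, and we expand the second-order term exactly. The whole argument is the proof of Theorem~\ref{thm:main}. Its frame, a telescoped descent inequality, is standard \cite{GL}; polarization is used within that inequality in \cite{PAGE}, and second moments are controlled by inner products in \cite{Bez}. The proof in \cite{Yang} relies on three conventions that its theorem does not spell out, concerning staleness, variance, and the size of $T$. We state each of them explicitly.

\section{System Model}
There are $K$ clients. Client $k$ holds $n_k$ samples and has empirical loss $f_k:\mathbb{R}^d\to\mathbb{R}$. The server wishes to minimize
\[
f(\w)=\sum_{k=1}^K p_k f_k(\w),\qquad p_k=\frac{n_k}{n_1+\dots+n_K},
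\]
and $\w^*$ denotes a minimizer. Training follows Algorithm~\ref{alg}, in which $N$ clients report per round. The initial memory is unspecified in \cite{Yang}; we fill it with gradients at $\w^0$ and accordingly put $\w^s=\w^0$ for $s<0$. Since the datasets are finite, each iterate takes finitely many values and all expectations below exist.

\begin{algorithm}[ht]
\caption{Federated SGD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} initial model $\w^0$, step size $\eta$, batch size $H$
\For{$t=0,\dots,T-1$}
\State Draw a uniformly random set $S_t$ of $N$ clients (for $t=0$, take all clients)
\State For $k\in S_t$, let $\g_k^t$ be the mean gradient at $\w^t$ of $H$ independent uniform samples of client $k$
\State For $k\notin S_t$, keep $\g_k^t=\g_k^{t-1}$
\State Set $\g^t=\sum_k p_k\g_k^t$ and $\w^{t+1}=\w^t-\eta\g^t$
\EndFor
\end{algorithmic}
\end{algorithm}

The step size is always $\eta=1/\sqrt{LT}$, with $L$ as in Assumption~\ref{as:smooth} below. We write $\beta=1-N/K$ and
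\[
\G^t=\nabla f(\w^t),\qquad m=\min_{0\le t<T}\E\|\G^t\|^2,\qquad \Delta=f(\w^0)-f(\w^*),\qquad h=\sqrt{L/T}.
\]
Note that $h=L\eta=1/(\eta T)$.

\section{Analysis}
Sections~\ref{sec:stale} and~\ref{sec:conv} state and prove the theorem of \cite{Yang}. Section~\ref{sec:other} concerns other readings of its hypotheses and is not used in that proof.

\subsection{Staleness of the Aggregated Gradient}\label{sec:stale}
In round $t$, the vector $\g_k^t$ is a stochastic gradient of $f_k$ at $\w^{t-\tau_k}$, where $\tau_k$ is its staleness. The analysis of \cite[Sec.~3.1]{Yang} replaces the actual ages by independent geometric variables. We use this abstraction in the following form.

\medskip\noindent
\textbf{Staleness model.} \emph{Given $\w^0,\dots,\w^t$, each $\tau_k$ equals $l\ge0$ with probability $(1-\beta)\beta^l$. Given $\tau_k$ as well, $\g_k^t$ has mean $\nabla f_k(\w^{t-\tau_k})$.}
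\medskip

The conditioning is tacit in \cite{Yang}. It is what steps (a) and (b) of the estimate of $Q_1$ in their convergence proof require, since these steps average over staleness and sampling inside an inner product with $\G^t$. The model idealizes Algorithm~\ref{alg}, in which a stored gradient has already influenced $\w^t$. Proposition~\ref{prop} shows that it cannot simply be omitted.

\subsection{Convergence Analysis}\label{sec:conv}
\begin{assumption}\label{as:smooth}
Every $\nabla f_k$, and hence $\nabla f$, is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:var}
$\E\|\g^t-\G^t\|^2\le\sigma^2$ for $0\le t<T$.
\end{assumption}

Assumption~\ref{as:var} is the variance hypothesis as it is applied in \cite{Yang}, in the estimate of $Q_2$. Corollary~\ref{cor} treats a bound on each client's variance instead.

\begin{definition}[\cite{Yang}, after \cite{Dai}]\label{def}
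The gradient coherence in round $t$ is $\mu_t=\min_{0\le s\le t}\ip{\G^s}{\G^t}/\|\G^s\|^2$.
\end{definition}

Suppose that $\mu_t\ge\mu>0$ for all $t<T$, and put $c=1-(1-\mu)\beta$. Taking $s=t$ shows that $\mu\le1$, so $0<c\le1$. Theorem~1 of \cite{Yang} is the bound
\begin{equation}\label{eq:target}
m\le\frac{2\sqrt{L}\,(\Delta+\sigma^2)}{c\sqrt{T}}
\end{equation}
for large $T$; the last step of its proof requires $T\ge4L/c^2$. The following statement contains it.

\begin{theorem}\label{thm:main}
In the staleness model, let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, and let $\mu_t\ge\mu>0$ for all $t<T$. If $T\ge L$, then
\[
\min_{0\le t<T}\E\|\nabla f(\w^t)\|^2\le
\frac{2\sqrt{L}\,\big[f(\w^0)-f(\w^*)+\sigma^2/2\big]}{\big[1-(1-\mu)\beta\big]\sqrt{T}}.
\]
\end{theorem}

\begin{proof}
Coherence gives $\E\ip{\G^s}{\G^t}\ge\mu\,\E\|\G^s\|^2\ge\mu m$ for $s\le t<T$. Averaging over the staleness and using $\sum_kp_k\nabla f_k=\nabla f$, we get
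\begin{equation}\label{eq:align}
\E\ip{\g^t}{\G^t}=\sum_{l\ge0}(1-\beta)\beta^l\,\E\ip{\G^{t-l}}{\G^t}\ge(1-\beta)m+\beta\mu m=cm.
\end{equation}
Next, by $L$-smoothness and the expansion of $\|\g^t-\G^t\|^2$,
\begin{equation}\label{eq:descent}
\frac{f(\w^t)-f(\w^{t+1})}{\eta}\ge\ip{\g^t}{\G^t}-\frac h2\|\g^t\|^2
=(1-h)\ip{\g^t}{\G^t}+\frac h2\|\G^t\|^2-\frac h2\|\g^t-\G^t\|^2 .
\end{equation}
Since $h\le1$ and $c\le1$, the expectation of the right side is at least
\[
(1-h)cm+\tfrac h2\,cm-\tfrac h2\sigma^2\ge\tfrac12(cm-h\sigma^2).
\]
The left side telescopes, and its average over $0\le t<T$ is at most $\Delta/(\eta T)=h\Delta$. Hence $cm\le h(2\Delta+\sigma^2)$.
\end{proof}

We make three observations about Theorem~\ref{thm:main}.

($i$) The geometric law enters only through $\mathbb{P}(\tau_k=0)=1-\beta$. Any law common to the clients with this mass at zero gives the same bound, so the rate does not depend on a momentum structure.

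($ii$) The proof in \cite{Yang} applies coherence with $\|\G^t\|^2$ in the denominator, although the definition there has $\|\G^s\|^2$. Both versions give $\E\ip{\G^s}{\G^t}\ge\mu m$, so our proof covers both. The printed version forces $\|\G^t\|\ge\mu\|\G^0\|$ by the Cauchy--Schwarz inequality. For a fixed problem with $\G^0\ne0$ and fixed $\mu,\sigma$, the hypotheses can then hold only for bounded $T$, which is why an explicit range of $T$ matters.

($iii$) A lower bound on $T$ of order $L$ is necessary. Given any $T$, take $K=N=1$, $L=4\pi^2T$, $f(w)=L\sin w$, $w^0=0$, exact gradients, and $\sigma=1$. Then $w^t=-2\pi t$ and $f'(w^t)=L$, so $\mu_t=1$ and $m=L^2$. The right side of \eqref{eq:target} is $4\pi(L+1)<L^2$.

\subsection{Other Readings of the Hypotheses}\label{sec:other}
One may prefer to read the variance hypothesis client by client.

\begin{assumption}\label{as:local}
The sampling errors $\bxi_k^t=\g_k^t-\nabla f_k(\w^{t-\tau_k})$ satisfy $\E\|\bxi_k^t\|^2\le\sigma^2$ for all $k$ and $t<T$.
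\end{assumption}

One may also prefer the \emph{exact dynamics} of Algorithm~\ref{alg} to the staleness model. We consider both changes, keeping Assumption~\ref{as:smooth} throughout. Put
\[
\rho=1-\beta=N/K,\qquad \kappa=\sum_kp_k^2,\qquad D=m-2h\Delta .
\]
Let $U$, $Y$, and $V$ be the averages over $0\le t<T$ of $u_t=\E\|\g^t\|^2$, $y_t=\E\ip{\g^t}{\G^t}$, and $\E\|\g^t-\G^t\|^2$, respectively. Expanding the square gives $U\le V+2Y-m$. Together with the telescoped inequality in \eqref{eq:descent}, this yields, for either dynamics,
\begin{equation}\label{eq:UV}
Y\le h\Delta+\tfrac h2U,\qquad (1-h)U\le V-D .
\end{equation}

\begin{lemma}\label{lem}
Let Assumption~\ref{as:local} hold, $T\ge64L/\rho^2$, and $D>0$. Then $V\le2\sigma^2$ in the staleness model, and $V\le2\kappa\sigma^2$ for the exact dynamics.
\end{lemma}

\begin{proof}
Split the error as
\[
\g^t-\G^t=\sum_kp_k\bxi_k^t+\sum_kp_k\big[\nabla f_k(\w^{t-\tau_k})-\nabla f_k(\w^t)\big].
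\]
By convexity, the first sum has mean square at most $\nu^2=\sigma^2$. For the exact dynamics we may take $\nu^2=\kappa\sigma^2$, because the cross terms vanish. Indeed, condition on all the sets $S_t$. Of the errors of two distinct clients, the one sampled later (either one, in case of a tie) then has mean zero given the other.

For the second sum, fix $k$ and let $d_t$ be the root mean square of the lag $\w^t-\w^{t-\tau_k}$, so that $d_0=0$. For $t\ge1$, the event $\tau_k\ge1$ has probability $\beta$ and is independent of the past, and off this event the lag is zero. On it, in either dynamics, the lag is $-\eta\g^{t-1}$ plus a vector distributed as the lag of round $t-1$. Minkowski's inequality gives $d_t\le\sqrt\beta\,(d_{t-1}+\eta\sqrt{u_{t-1}})$. Applying it again, now over $t$, we find
\[
\Big(\frac1T\sum_{t<T}d_t^2\Big)^{1/2}\le\frac{\sqrt\beta}{1-\sqrt\beta}\,\eta\sqrt U\le\frac{2\eta}{\rho}\sqrt U .
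\]
Therefore $\sqrt V\le\nu+(2h/\rho)\sqrt U$. Here $h\le\rho/8$, and \eqref{eq:UV} gives $U\le8V/7$. So $\sqrt V\le\nu+\sqrt{V/14}$, which implies $V\le2\nu^2$.
\end{proof}

\begin{corollary}\label{cor}
In the staleness model, let Assumption~\ref{as:local} hold and let $\mu_t\ge\mu>0$ for all $t<T$. Then \eqref{eq:target} holds whenever $T\ge64L/\rho^2$.
\end{corollary}

\begin{proof}
If $D\le0$, the bound is immediate from $c\le1$. Otherwise, the proof of Theorem~\ref{thm:main} gives $cm\le h(2\Delta+V)$, and $V\le2\sigma^2$ by Lemma~\ref{lem}.
\end{proof}

For the exact dynamics, rates of order $1/\sqrt T$ without coherence are known; see in particular \cite{FedSUM}. The next bounds use the step size of \cite{Yang}, so that they can be compared with \eqref{eq:target}. The proof starts from the familiar conditional mean of the SAG estimator and treats it as momentum is treated in \cite{Def}.

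\begin{theorem}\label{thm:exact}
For the exact dynamics, with no coherence hypothesis:
\begin{enumerate}
\item[(a)] under Assumption~\ref{as:var}, if $T\ge L$, then $m\le h(2\Delta+\sigma^2/\rho)$;
\item[(b)] under Assumption~\ref{as:local}, if $T\ge64L/\rho^2$, then $m\le2h(\Delta+\kappa\sigma^2/\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $D>0$. Given everything before round $t\ge1$, the mean of $\g^t$ is $\beta\g^{t-1}+\rho\G^t$. Since $\|\G^t-\G^{t-1}\|\le h\|\g^{t-1}\|$, it follows that
\[
y_t-m\ge\beta(y_{t-1}-m)-\beta h\,u_{t-1},\qquad y_0=\|\G^0\|^2\ge m .
\]
Unrolling and averaging gives $Y\ge m-\beta hU/\rho$. The first part of \eqref{eq:UV} then gives $D\le(\beta/\rho+\frac12)hU\le hU/\rho$, and the second gives $(1-h)D\le(h/\rho)(V-D)$. Thus
\[
D\le(1-h+h/\rho)D\le hV/\rho .
\]
Part (a) follows from $V\le\sigma^2$, and part (b) from Lemma~\ref{lem}.
\end{proof}

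Part (a) implies \eqref{eq:target} when $\mu\beta\le\rho$. Part (b) implies it when $\kappa\le\rho$, which holds if no client has more than $N$ times the average number of samples. Moreover, for any fixed problem and fixed $\mu,\sigma$, both bounds tend to zero, while Definition~\ref{def} gives $m\ge\mu^2\|\G^0\|^2$. So, beyond a problem-dependent horizon, the statement of \cite{Yang} is also true for the exact dynamics under either variance assumption, though only because $m=0$ or the hypotheses fail. Under Assumption~\ref{as:var}, this horizon cannot be chosen independently of $K$.

\begin{proposition}\label{prop}
For every $T\ge30000$ there is a problem on which the exact dynamics satisfy Assumptions~\ref{as:smooth} and~\ref{as:var} with $L=2$, $\sigma=5$, $\Delta=1$, and $\mu_t\ge\mu=3/5$ for all $t\le T$, but violate \eqref{eq:target}.
\end{proposition}

\begin{proof}
Take $N=H=1$, $\w=(a,\mathbf b)\in\mathbb{R}\times\mathbb{R}^K$, $\w^0=0$, and
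\[
f=\sin\theta,\qquad \theta=a+\tfrac12\big(\sqrt{1+\|\mathbf b\|^2}-1\big).
\]
Then $\Delta=1$. Since $\|\nabla\theta\|^2\le5/4$ and $\|\nabla^2\theta\|\le1/2$, we may take $L=2$. Give client $k$ two samples with losses $f(\w)\pm2\sqrt K\,b_k$, so that $f_k=f$ and $p_k=1/K$. The aggregated sampling error always has norm $2$, whence $\|\g^t-\G^t\|\le\sqrt5+2<5$.

We have $\g^0=(1,\bxi)$ with $\|\bxi\|=2$, and each round changes $\g^t$ by at most $(\sqrt5+4\sqrt K)/K\le7/\sqrt K$. In every outcome, $\w^0,\dots,\w^T$ therefore lie within $7\eta T^2/\sqrt K$ of the ray $\{-r\g^0:r\ge0\}$. On this ray,
\[
\theta=-r+\tfrac12\big(\sqrt{1+4r^2}-1\big)\in[-\tfrac12,0],\qquad
\nabla f=\cos\theta\cdot(1,-\lambda\bxi)\ \text{ for some }\lambda\ge0 .
\]
Any two gradients on the ray thus have inner product at least $\cos^2(1/2)>3/4$. For $K$ large enough, smoothness gives $\ip{\G^s}{\G^t}\ge3/4$ for all $s,t\le T$ in every outcome. Hence $m\ge3/4$, and $\mu_t\ge3/5$ because $\|\G^s\|^2\le5/4$. As $c\ge3/5$, the right side of \eqref{eq:target} is at most $123/\sqrt T<3/4$.
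\end{proof}

In this example $4L/c^2<23$, so $T$ lies well inside the range used in \cite{Yang}. Any proof of \eqref{eq:target} on that range under Assumption~\ref{as:var} therefore needs a further hypothesis such as the staleness model. We have not determined whether the exact dynamics satisfy \eqref{eq:target} under Assumption~\ref{as:local}, for arbitrary weights, beyond a horizon that depends only on $L$, $\beta$, and $\mu$.

\section{Conclusion}
The convergence bound of Yang et al.\ follows from one alignment inequality and one descent inequality, with a smaller noise term and for all $T\ge L$. The argument needs neither convexity nor the momentum identity, and it depends on the common staleness law only through the probability that a gradient is fresh. The staleness model is an idealization, and without it the bound can fail on its original range of $T$. For the exact dynamics, the same descent inequality still gives a $1/\sqrt T$ rate without any coherence hypothesis.

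\end{document}
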